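# The Accuracy Limit of Signature Vectors for Non-Parametric Source Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Mitra localize a source with an unknown decay law from the dominant singular vectors of a matrix of $M$ energy samples. Under regularity conditions, they bound the noise-free squared error by $\mathcal O(M^{-1.5})$. We determine how far this rate can be improved for a fully observed, noise-free matrix and a decreasing, Lipschitz, compactly supported decay profile. For sensors at the cell centers, we construct two fields whose sources are of order $M^{-3/4}$ apart and whose dominant singular values and vectors are *exactly equal*. No processing of these quantities can therefore achieve a worst-case squared error $o(M^{-1.5})$. We prove a matching upper bound for the Chen–Mitra estimator without their regularity conditions. If instead each sensor is placed independently and uniformly in its cell, the same estimator has mean squared error (MSE) $\mathcal O(M^{-2})$. No estimator that sees only the matrix improves this worst-case rate by more than a factor of order $\log^2M$.

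## I. Introduction

When the propagation law of a signal is unknown, its source has to be located from qualitative properties of the energy field. Chen and Mitra [1] use the fact that the energy depends only on distance and decreases with it. They arrange the samples in a matrix and prove that its dominant singular vectors, called *signature vectors*, are unimodal. The source is then estimated from the centers of symmetry of these two vectors.

For a fully observed matrix without noise, [1, Theorem 2] bounds the squared error by $\mathcal O(M^{-1.5})$. The proof treats the entry errors as independent with zero mean. It also assumes two regularity conditions, supported by an informal argument and by simulation. No lower bound is given.

The approach extends earlier work on separable fields [2]. It has since been used to count sources [3] and has been combined with interpolation-assisted matrix completion [4]. A different line of work uses the exact sensor positions. Patra, Banerjee and Michailidis [5] obtain a $\sqrt M$-consistent estimator under noise, and Arias-Castro, Berenfeld and Kane [6] prove consistency from the ranking of the distances. Sampling errors in locating a *known* shape have been studied in machine vision [7]. To our knowledge, the accuracy that the signature vectors can support has not been determined.

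In this paper, we find that for sensors at the cell centers, the exponent $1.5$ is the exact information limit of the signature vectors. A small radial ripple in the decay profile can reproduce the effect of a displacement of the source in every entry of both vectors. Our contributions, all for noise-free and fully observed matrices, are as follows.

- For centered sensors, we construct sources at squared distance of order $M^{-1.5}$ with identical signature vectors. The resulting lower bound covers every peak localization rule.
- We show that the estimator of [1] attains this bound up to a constant, uniformly over a class of Lipschitz profiles. For strictly decreasing profiles, the whole matrix supports squared error $\mathcal O(M^{-2})$, so the loss occurs in the singular value decomposition (SVD).
- For sensors placed uniformly at random in their cells, we improve the exponent of the estimator from $1.5$ to $2$. No function of the matrix has a larger exponent.

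Several tools are borrowed. The upper bounds adapt the Fourier approach to lattice points in a disc [8], and the gain from random placement is familiar from stratified quadrature [9]. The construction uses Abel inversion and the projection-slice theorem [10], together with the quarter-sample offset that doubles the effective sampling rate in tomography [11].

Section II gives the model. Sections III and IV treat centered and randomly placed sensors, and Section V concludes. The longer proofs are in the appendices.

*Notation:* We write $\langle t\rangle=1+|t|$, $\hat f(\xi)=\int f(x)e^{-2\pi \mathrm i\xi\cdot x}dx$, and $\|v\|_N^2=N^{-1}\sum_jv_j^2$. Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on the Lipschitz bound $\Lambda$ below. All statements are for sufficiently large $N$, with a threshold that has the same dependence.

## II. System Model

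The target area is $[-\frac12,\frac12]^2$ and the source is $s=(s_1,s_2)\in\mathcal S=[-\frac18,\frac18]^2$. The transmit power is absorbed in the profile $h$. Fix $\Lambda>4$. Let $\mathcal H$ be the set of non-increasing $\Lambda$-Lipschitz functions on $[0,\infty)$ with $h(0)\ge1$ and $h=0$ on $[\frac14,\infty)$.

Divide the area into $M=N^2$ square cells with centers $(z_j,z_i)$, where $z_j=(j-\frac12)/N-\frac12$. Cell $(i,j)$ contains one sensor $\mathbf z_{ij}$, and the observation matrix $H=H(h,s)$ is

$$H_{ij}=N^{-1}h(\|\mathbf z_{ij}-s\|).$$

This is the conservative construction of [1], without noise. We consider two placements.

- *Centered sampling:* $\mathbf z_{ij}=(z_j,z_i)$.
- *Dithered sampling:* the $\mathbf z_{ij}$ are independent and uniform in their cells.

Some assumption on the placement is needed. Moving the source and all centered sensors by a quarter of a cell leaves $H$ unchanged, so arbitrary unknown placements force a squared error of order $1/M$.

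**Definition 1** (Signature). The *signature* of $H$ is the triple $(\sigma,u,v)$, where $\sigma$ is the largest singular value and $u,v\ge0$ are the corresponding left and right singular vectors, scaled so that $\|u\|_N=\|v\|_N=1$.

Let $\bar v$ interpolate the points $(z_j,v_j)$ linearly and vanish elsewhere. The estimator of [1] is

$$\hat{\mathbf s}=(\hat s(v),\hat s(u)),\qquad \hat s(v)=\frac12\operatorname*{argmax}_t\int\bar v(x)\bar v(t-x)\,dx. \tag{1}$$

Our bounds hold for every choice of maximizer.

**Lemma 1** (Gap and Regularity). *Let $h\in\mathcal H$ and $s\in\mathcal S$. Let $H$ be the observation matrix for any placement of the sensors in their cells, or an average of such matrices. Then its two largest singular values differ by at least $c$. Moreover, $|u_i|\le C$ and $|u_{i+1}-u_i|\le C/N$, and likewise for $v$.*

*Proof.* Let $T_h$ be the integral operator with kernel $h(\sqrt{x^2+y^2})$, and let $r_h$ be the radius of the support of $h$. The kernel of $T_h^2$ is positive on $(-r_h,r_h)^2$ and zero elsewhere. By the Perron–Frobenius theorem for positive kernels, its top eigenvalue is simple. Since $\mathcal H$ is compact in the uniform norm, the singular value gap of $T_h$ is bounded below on $\mathcal H$.

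The operator with the step kernel $NH_{ij}$ has the same non-zero singular values as $H$. It is within $C/N$ of a translate of $T_h$ in Hilbert–Schmidt norm, which gives the gap. The other claims follow from $\sigma u=Hv$ and $\sigma v=H^{\mathrm T}u$. ∎

From now on, $x_j=z_j-s_1$ and $y_i=z_i-s_2$ for all integers $i,j$. The first and last entries of $u$ and $v$ vanish, and we extend both vectors by zero.

## III. Case I: Centered Sampling

In this section, we first construct two fields with the same signature. We then show that the estimator (1) attains the resulting limit.

### A. Two Fields with One Signature

**Theorem 1** (Identical Signatures). *Let $h_0$ vanish on $[\frac14,\infty)$ and be $C^2$ with $h_0'<0$ on $[0,\frac14]$. Let $0<\epsilon<\min_{[0,1/4]}|h_0'|$. There are $c>0$ and $N_0$, depending only on $h_0$, with the following property. For every $N\ge N_0$, there exist $s,s^0\in\mathcal S$ and a Lipschitz profile $h$, vanishing on $[\frac14,\infty)$, such that*

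$$\|h'-h_0'\|_\infty\le\epsilon,\qquad\|s-s^0\|\ge c\,\epsilon M^{-3/4},$$

*and $H(h,s)$ and $H(h_0,s^0)$ have the same signature under centered sampling.*

*Proof.* See Appendix B. ∎

To explain the construction, take $s_1=s_2$ with $|s_1|\le1/N$, chosen so that

$$x_j=y_j\in(\mathbb Z+\tfrac14)/N. \tag{2}$$

A radial ripple of frequency $N$ and bounded slope has height of order $N^{-1}$. Summing it along a column leaves mainly the contribution of a segment of length $N^{-1/2}$, where the column is tangent to the ripple. With a suitable phase, the sum is of order $N^{-3/2}\sin(2\pi N|x|)$. This function is even in $x$, but on the grid (2) it equals $N^{-3/2}\operatorname{sign}(x_j)$. It therefore looks odd, as does the effect of a displacement.

The next result makes the imitation exact. Under (2), the numbers $|x_j|$ take each of the values

$$\rho_m=\frac{2m-1}{4N},\qquad m=1,2,\dots$$

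exactly once. Let $n$ be the number of these values below $\frac14$, so that $\rho_n\le\frac14-\frac1{4N}$. For $b\in\mathbb R^n$, define

$$\|b\|_*=|b_1|+\max_m\frac{|b_m-b_1|}{\sqrt{\rho_m}}\ \ge\|b\|_\infty .$$

**Proposition 1** (Prescribing All Column Sums). *Assume (2). Let $U$ be even, $C_1$-Lipschitz and supported in $[-1,1]$, with $U(0)\ge1$. Suppose that $|u_i-U(y_i)|\le C_1/N$ for all $i$. Then, for every $b\in\mathbb R^n$, there is a Lipschitz function $g$, vanishing on $[\frac14,\infty)$, such that*

$$(\mathcal Tg)_m\triangleq\frac1N\sum_ig\Big(\sqrt{\rho_m^2+y_i^2}\Big)u_i=b_m,\qquad1\le m\le n,$$

*and $\|g'\|_\infty\le CN^{3/2}\|b\|_*$. The constant $C$ depends only on $C_1$.*

*Proof.* See Appendix A. ∎

### B. A Matching Squared Error Bound

Let $I=[-N/2,N/2]$, and define

$$\tilde v(\zeta)=\frac1N\sum_jv_je^{-2\pi\mathrm i\zeta x_j},\qquad S(\zeta)=\frac{\sin(\pi\zeta/N)}{\pi\zeta/N}.$$

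For functions of frequency, $\|\cdot\|$ denotes the norm of $L^2(I)$. Then $\|\tilde v\|=\|v\|_N$, and $|\tilde v|$ is even and $N$-periodic. We split $\tilde v$ into a part that is symmetric about the source and a remainder due to aliasing.

**Lemma 2** (Peak Localization). *Let $v\in\mathbb R^N$ satisfy $\|v\|_N=1$ and $v_1=v_N=0$. Suppose that $\tilde v=E+D$ on $I$, where $E$ is real and even, $\|\langle\zeta\rangle^{3/2}E\|\le C_0$ and $\|D\|\le C_0N^{-5/4}$. Then, with $C$ depending only on $C_0$,*

$$|\hat s(v)-s_1|\le C\Big(N^{-2}+N\|D\|^2+\Big|\int_I\zeta S^4ED\,d\zeta\Big|\Big). \tag{3}$$

**Lemma 3** (Aliasing). *Let $h\in\mathcal H$ and $s\in\mathcal S$. Let $v$ be the right signature vector of (a) the matrix $H$ under centered sampling, or (b) the mean matrix $\mathbb EH$ under dithered sampling. Then $\tilde v=E+D$ on $I$, where $E$ is real and even, $\|\langle\zeta\rangle^{3/2}E\|\le C$, and*

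$$\text{(a)}\ \ \|\langle\zeta\rangle^{-1/4}D\|\le CN^{-3/2},\qquad\text{(b)}\ \ \|\langle\zeta\rangle^{-1}D\|\le CN^{-5/2}.$$

Both lemmas are proved in Appendix C.

**Theorem 2** (Squared Error Bound). *Under centered sampling, $\|\hat{\mathbf s}-s\|^2\le CM^{-1.5}$ for all $h\in\mathcal H$ and $s\in\mathcal S$.*

*Proof.* Lemma 3(a) gives $\|D\|\le CN^{-5/4}$, so Lemma 2 applies. The integral in (3) is at most $\|\langle\zeta\rangle^{5/4}E\|\,\|\langle\zeta\rangle^{-1/4}D\|$ in absolute value. Each term of (3) is thus $\mathcal O(N^{-3/2})$. The second coordinate follows by transposition. ∎

**Corollary 1** (Exact Rate). *Under centered sampling,*

$$cM^{-1.5}\le\inf_\Phi\ \sup_{h\in\mathcal H,\ s\in\mathcal S}\|\Phi(\sigma,u,v)-s\|^2\le CM^{-1.5},$$

*where the infimum is over all functions $\Phi$ of the signature.*

*Proof.* Apply Theorem 1 with $h_0(r)=\frac{\Lambda+4}2(\frac14-r)_+$ and $\epsilon=\frac{\Lambda-4}2$. Both profiles lie in $\mathcal H$, and $\Phi$ errs by at least $\|s-s^0\|/2$ on one of the two fields. The upper bound is Theorem 2. ∎

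### C. Discussions

*Role of the propagation law:* The profile $h_0$ in Theorem 1 may be close to a narrow Gaussian, so that the matrix is nearly of rank one. A large singular value gap therefore does not remove the limit. The second profile $h$ depends on $N$, and the lower bound is a worst-case statement.

*Multiple sources:* Translating both sources by a lattice vector within $\mathcal S$ only shifts their signature vectors. Taking $K$ such translates gives two $K$-source fields, with common profiles $h$ and $h_0$ respectively, whose individual signatures all agree. The limit thus holds even if the unimodality-constrained factorization of [1] recovers every signature perfectly.

*Information lost in the SVD:* The two matrices of Theorem 1 can be told apart by comparing entries, as in ordinal localization [6].

**Proposition 2** (The Whole Matrix). *Under centered sampling, let $h,h_0\in\mathcal H$ be strictly decreasing on their supports, and let $s,s^0\in\mathcal S$. If $H(h,s)=H(h_0,s^0)$, then $\|s-s^0\|^2\le CM^{-2}$.*

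*Proof.* Measure lengths in cells. Put $q=\lfloor N/(4\Lambda)\rfloor$ and $d=(q,1)$. Choose a sensor $p$ such that the first coordinate of $p+d/2-s$ lies in $[-\frac12,\frac12]$ and $(p+d/2-s)\cdot d\in(0,1]$. Then $\|p-s\|\le q+2<N/\Lambda$, and $p$ is closer to $s$ than $p+d$ is. Hence the reading at $p$ strictly exceeds the reading at $p+d$.

If $(s^0-s)\cdot d>1$, then $p+d$ is closer to $s^0$ than $p$ is, a contradiction. The same argument applies to $-d$ and to $\pm(1,q)$. Therefore $\|s-s^0\|\le\sqrt2/(q-1)$ in units of cells. ∎

## IV. Case II: Dithered Sampling

The ripple of Theorem 1 is synchronized with the sensors. Random placement destroys this synchronization and improves the rate, although the estimator never learns where the sensors are.

**Theorem 3** (MSE under Dithering). *Under dithered sampling, the estimator (1) satisfies*

$$\sup_{h\in\mathcal H,\ s\in\mathcal S}\mathbb E\|\hat{\mathbf s}-s\|^2\le CM^{-2}.$$

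*Conversely, for every $h\in\mathcal H$ and every measurable function $\Phi$ of the matrix $H$, which may depend on $h$,*

$$\sup_{s\in\mathcal S}\mathbb E\|\Phi(H)-s\|^2\ge\frac c{M^2\log^2M}.$$

*Proof.* See Appendix D. ∎

The lower bound does not apply to estimators that are also given the realized sensor positions.

## V. Conclusions

For noise-free, fully observed matrices and profiles in $\mathcal H$, the best squared error exponent available from the signature vectors is $1.5$ under centered sampling and $2$ under dithered sampling. The estimator of Chen and Mitra attains both. A larger exponent requires a different placement or more information than the signature. Measurement noise and the matrix completion variant of [1] are not covered by these results.

## Appendix A: Proof of Proposition 1

Constants in this appendix depend only on $C_1$. We build an approximate right inverse of $\mathcal T$ and then correct it. All constructions are linear in the data.

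### A. Band-Limited Interpolation

Fix a real even Schwartz function $\psi$ with spectrum in $[-\frac34,\frac34]$, equal to $1$ at $0$ and to $0$ at the other integers. Such a function is obtained by multiplying $\sin(\pi t)/(\pi t)$ by a suitable Schwartz function with spectrum in $[-\frac14,\frac14]$. By Poisson summation, $\sum_m\psi(t-m)$ is constant, and hence equals $1$.

Given $a\in\mathbb R^n$ with $\|a\|_*=1$, put

$$B^\flat(x)=\sum_{m=1}^na_m\big[\psi(2N(x-\rho_m))+\psi(2N(x+\rho_m))\big].$$

Let $\chi$ be a smooth even cutoff, equal to $1$ for $|x|\le\frac14-\frac1{4N}$ and to $0$ for $|x|\ge\frac14$, with $|\chi^{(p)}|\le CN^p$ for $p\le4$. Set $B=\chi B^\flat$ and $B^\sharp=B^\flat-B$. Then $B(\rho_m)=a_m$ and $\|B\|_\infty\le C\|a\|_\infty$.

Extend $a$ by zero, so that $|a_m-a_1|\le2\sqrt{\rho_m}$ for all $m\ge1$. Write $x_*=x+1/N$. The identity $\sum_m\psi(t-m)=1$ and the rapid decay of $\psi$ give, for $x\ge0$ and $0\le p\le4$,

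$$|(B-a_1)^{(p)}(x)|\le CN^px_*^{1/2},\qquad|(B^\sharp)^{(p)}(x)|\le CN^p\langle N(x-\tfrac14)\rangle^{-2}. \tag{4}$$

### B. Abel Inversion

Define

$$g(r)=-\frac1\pi\int_r^\infty\frac{B'(t)}{\sqrt{t^2-r^2}}\,dt,$$

and define $g^\flat$ and $g^\sharp$ from $B^\flat$ and $B^\sharp$ in the same way. Then $g=g^\flat-g^\sharp$ vanishes on $[\frac14,\infty)$. We claim that

$$\|g\|_\infty\le CN^{1/2},\qquad\|g'\|_\infty\le CN^{3/2},\qquad\int_0^\infty|(g^\sharp)'|\,dr\le CN^{1/2}. \tag{5}$$

Write $B(t)-a_1=\beta(t^2)$ and $g(r)=\gamma(r^2)$, so that

$$\gamma(\tau)=-\frac1\pi\int_0^\infty\beta'(\tau+w)w^{-1/2}dw.$$

Split this integral at any $w_0>0$ and integrate by parts beyond $w_0$. For $p=0,1$, we obtain

$$\pi|\gamma^{(p)}(\tau)|\le\int_0^{w_0}\frac{|\beta^{(p+1)}(\tau+w)|}{w^{1/2}}dw+\frac{|\beta^{(p)}(\tau+w_0)|}{w_0^{1/2}}+\int_{w_0}^\infty\frac{|\beta^{(p)}(\tau+w)|}{2w^{3/2}}dw. \tag{6}$$

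From (4), $|\beta^{(p)}(t^2)|\le Ct_*^{1/2}(N/t_*)^p$ for $p\le2$. For $t\ge1/N$, this is the chain rule. For $t<1/N$, use the identity $\beta'(t^2)=\frac12\int_0^1B''(\theta t)\,d\theta$ and iterate it.

Take $\tau=r^2$ and $w_0=r_*/N$. For $w\le w_0$, the point $t=\sqrt{r^2+w}$ satisfies $r_*\le t_*\le3r_*$. For $w>w_0$, use $t_*\ge r_*$ when $p=1$. When $p=0$, use $t_*^{1/2}\le r_*^{1/2}+w^{1/4}$ and $w_0\ge N^{-2}$. Each term of (6) is then at most $CN^{1/2}(N/r_*)^p$. Since $g'(r)=2r\gamma'(r^2)$, the first two bounds in (5) follow.

For the third bound, write $B^\sharp(t)=\beta_\sharp(t^2)$. This function vanishes for $t<\frac18$, so (4) gives $\|\beta_\sharp'\|_1\le C$ and $\|\beta_\sharp''\|_1\le CN$. Now apply (6) to $\beta_\sharp$ with $p=1$ and $w_0=1/N$, and integrate over $\tau\ge0$.

### C. From Sums to Integrals

Let $G(x,y)=g(\sqrt{x^2+y^2})$, and define $G^\flat$ and $G^\sharp$ similarly. By Abel inversion and the projection-slice theorem, $G^\flat$ is the radial Schwartz function with Fourier transform $\widehat{B^\flat}(\|\xi\|)$. Its spectrum lies in the disc of radius $3N/2$.

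Convolve $U$ with an even Schwartz kernel of scale $1/N$, integral $1$ and spectrum in $[-N/4,N/4]$. The result $U_1$ is even, has supremum and total variation at most $C$, and satisfies $\|U-U_1\|_\infty\le C/N$.

For an even function $\phi$, the offset (2) gives

$$\frac1N\sum_i\phi(y_i)=\frac1{2N}\sum_{m\in\mathbb Z}\phi\Big(\frac{2m-1}{4N}\Big).$$

This quadrature rule has step $1/(2N)$. By Poisson summation, it integrates $G^\flat(x,\cdot)U_1$ exactly, because that function has spectrum in $[-7N/4,7N/4]$. Its error on $G^\sharp(x,\cdot)U_1$ is at most $1/N$ times the total variation, which gives $\mathcal O(N^{-1/2})$ by (5). Replacing $u_i$ or $U$ by $U_1$ costs at most $C\|g\|_\infty/N$. Hence

$$(\mathcal Tg)_m=(Aa)_m+\mathcal O(N^{-1/2}\|a\|_*),\qquad(Aa)_m\triangleq\int G(\rho_m,y)U(y)\,dy. \tag{7}$$

### D. Inverting the Main Term

Let $\bar U(\ell)=\frac1\pi\int_0^\pi U(\ell\cos\theta)\,d\theta$, and write $\ell=\sqrt{t^2-x^2}$. Fubini's theorem and integration by parts give, for $0\le x\le\frac14$,

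$$\int G(x,y)U(y)\,dy=-\int_x^\infty B'(t)\bar U(\ell)\,dt=U(0)B(x)+\mathcal KB(x),$$

where

$$\mathcal KB(x)=\int_x^{1/4}B(t)\,\bar U'(\ell)\,\frac t\ell\,dt.$$

We have $\bar U'(\ell)=\frac2\pi\int_0^\ell U'q_\ell\,dy$, where $q_\ell(y)=y/(\ell\sqrt{\ell^2-y^2})$ is a probability density on $(0,\ell)$. Since $q_\ell\ge q_t$ on $(0,\ell)$,

$$\|q_\ell-q_t\|_1=2\int_\ell^tq_t\,dy=2x/t.$$

Thus $|\bar U'|\le C$ and $|\bar U'(\ell)-\bar U'(t)|\le Cx/t$. Also $\int_x^{1/4}(t/\ell-1)\,dt\le x$. It follows that $|\mathcal KB(x)-\mathcal KB(0)|\le Cx\log(1/x)\|B\|_\infty$, and therefore

$$\|Aa-U(0)a\|_*\le C\|a\|_\infty. \tag{8}$$

For $\lambda\ge1$, put $\|a\|_{(\lambda)}=\max_me^{\lambda\rho_m}|a_m|$. Separating the nodes within $1/\lambda$ of $t$ from the other nodes gives

$$|B(t)|\le C(e^{-\lambda t}+\lambda/N)\|a\|_{(\lambda)},\qquad0\le t\le\tfrac14,$$

with $C$ independent of $\lambda$. The kernel of $\mathcal K$ is bounded by $C(t-x)^{-1/2}$. So, for $N\ge\lambda e^\lambda$,

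$$\|Aa-U(0)a\|_{(\lambda)}\le C\lambda^{-1/2}\|a\|_{(\lambda)}.$$

Fix $\lambda$ with $C\lambda^{-1/2}\le\frac12$. Since $U(0)\ge1$, the map $A$ is invertible and $\|a\|_\infty\le C\|Aa\|_\infty$. By (8), also $\|a\|_*\le C\|Aa\|_*$.

### E. Exact Correction

Let $\mathcal Rb$ be the function $g$ built from $a=A^{-1}b$. By (5) and (7),

$$\|(\mathcal Rb)'\|_\infty\le CN^{3/2}\|b\|_*,\qquad\mathcal{TR}=\mathrm{Id}+\mathcal E,\qquad\|\mathcal Eb\|_\infty\le CN^{-1/2}\|b\|_*.$$

Let $\Pi$ set the first $J$ coordinates to zero. Since $\rho_m\ge J/(2N)$ for $m>J$, we have $\|\Pi\mathcal Eb\|_*\le CJ^{-1/2}\|b\|_*$. Fix $J$ so that this factor is at most $\frac12$. The function $\mathcal R(\mathrm{Id}+\Pi\mathcal E)^{-1}b$ then satisfies the required equations exactly for $m>J$. For $m\le J$, its residuals are $\mathcal O(N^{-1/2}\|b\|_*)$.

To remove these residuals, use the $1$-Lipschitz functions

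$$\phi_k(r)=\Big(\sqrt{\rho_{k+1}^2+\rho_1^2}-r\Big)_+,\qquad1\le k\le J.$$

We have $(\mathcal T\phi_k)_m=0$ for $m>k$. On the rows that meet their supports, $u_i\ge\frac12$. Hence $(\mathcal T\phi_k)_k\ge cN^{-2}$, and all entries of $\mathcal T\phi_k$ are $\mathcal O(N^{-2})$.

This triangular system has fixed size $J$. Solving it removes the residuals with coefficients $\mathcal O(N^{3/2}\|b\|_*)$ and leaves the equations for $m>J$ unchanged. ∎

## Appendix B: Proof of Theorem 1

Constants here depend only on $h_0$. Lemma 1 applies to $h_0/h_0(0)$ with a suitable $\Lambda$.

Take $s$ as in (2), and let $s^0=s+(\delta,\delta)$ with $|\delta|=c\epsilon N^{-3/2}$. At most one column has $|x_j|=\frac14$. If there is one, choose the sign of $\delta$ so that the source moves away from it.

Call $j$ *active* if $|x_j|<\frac14$. Consider either source, with any profile that is positive exactly on $[0,\frac14)$. The observation matrix is symmetric and vanishes outside the active block. In that block, the row nearest the source is strictly positive, because $\sqrt{\rho_n^2+\rho_1^2}+\sqrt2|\delta|<\frac14$. The block is therefore primitive. By the Perron–Frobenius theorem, it has a positive eigenvector, unique up to scale, and this is its dominant singular vector.

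In particular, $H^0=H(h_0,s^0)$ has a signature $(\sigma,u,u)$, with $u$ positive exactly on the active indices. Let $F_0(x,y)=h_0(\sqrt{x^2+y^2})$ and

$$U(x)=\frac1{\sigma N}\sum_iF_0(x,y_i-\delta)u_i.$$

This function is even, $C$-Lipschitz, non-increasing in $|x|$, and supported in $[-\frac14,\frac14]$. Since $u_j=U(x_j-\delta)$, we have $U(0)\ge\max_ju_j\ge1$ and $|u_j-U(x_j)|\le C/N$. Proposition 1 therefore applies.

For the column with $|x_j|=\rho_m$, set

$$b_m=\big[H^0u-H(h_0,s)u\big]_j=-\int_0^\delta\frac1N\sum_i(\partial_xF_0+\partial_yF_0)(x_j-t,y_i-t)\,u_i\,dt.$$

Because $|\partial_xF_0|\le C|x|/\sqrt{x^2+y^2}$, the normalized sum containing $\partial_xF_0$ is $\mathcal O(\rho_m\log(1/\rho_m))$.

In the other sum, replace $u_i$ by $U(y_i-t)$, at a cost $\mathcal O(|\delta|)$. The result is a Riemann sum of the odd function $y\mapsto\partial_yF_0(x_j-t,y)U(y)$, whose total variation is at most $C$. That sum is $\mathcal O(1/N)$. Consequently $|b_m|\le C|\delta|\sqrt{\rho_m}$, and $\|b\|_*\le C|\delta|$.

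Proposition 1 gives $g$ with $\mathcal Tg=b$ and $\|g'\|_\infty\le CN^{3/2}|\delta|\le\epsilon$, provided that $c$ is small. The profile $h=h_0+g$ is strictly decreasing on $[0,\frac14]$ and vanishes beyond it. By construction,

$$H(h,s)\,u=H^0u=\sigma u.$$

Since $u$ is positive on the active block, $(\sigma,u,u)$ is the signature of $H(h,s)$. ∎

## Appendix C: Proofs of Lemmas 2 and 3

### A. Peak Localization

Place the origin at $s_1$. The Fourier transform of $\bar v$ is $S^2\tilde v$. The function $R=\bar v*\bar v$ is $C^2$, and we must bound its maximizer.

For $\zeta\in I$ and integer $l\ne0$, we have $|S(\zeta+Nl)|\le2|\zeta|/(N|l|)$. Hence, for $p=1,2$,

$$\int_{\mathbb R\setminus I}|\xi|^pS^4|\tilde v|^2d\xi\le CN^{p-4}\int_I\zeta^4|\tilde v|^2d\zeta\le CN^p(N^{-3}+\|D\|^2). \tag{9}$$

Now $R'(0)=2\pi\mathrm i\int\xi S^4\tilde v^2d\xi$, and $\zeta S^4E^2$ is odd. By (9) with $p=1$, the right side of (3) bounds $|R'(0)|$.

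Let $W$ be the real even function with Fourier transform $S^2E\,\mathbf 1_I$, and put $R_W=W*W$. By (9) with $p=2$, we have $\|\bar v-W\|_{H^1}\le CN^{-1/4}$. Therefore $R-R_W$ and $R''-R_W''$ are uniformly $\mathcal O(N^{-1/4})$.

The function $\bar v$ is supported in an interval of length $1$ and satisfies $\|\bar v\|_2^2\ge\frac13$. By the Poincaré inequality, $R_W''(0)=-\|W'\|_2^2\le-c$. The bound on $E$ gives $|R_W'''|\le C$. Hence $R''\le-c$ on a fixed interval $[-t_0,t_0]$.

For $|t|\ge t_0$, a total of $\lceil1/t_0\rceil$ shifts by $t$ move $\bar v$ off its support. The triangle inequality then gives $\|\bar v-\bar v(\cdot-t)\|_2\ge c$. Since

$$R_W(0)-R_W(t)=\tfrac12\|W-W(\cdot-t)\|_2^2,$$

we obtain $R(t)<R(0)$. Every maximizer $t^*$ of $R$ thus lies in $(-t_0,t_0)$, and $R'(t^*)=0$ implies $|t^*|\le C|R'(0)|$. ∎

### B. Aliasing

Let $F(z)=h(\|z\|)$. Convolve $F$ with a radial Schwartz kernel of scale $N^{-3}$, integral $1$ and spectrum in the disc of radius $N^3$. The result $F_1$ satisfies $|F-F_1|\le CN^{-3}\langle\|z\|\rangle^{-2}$. Write $\hat F_1(\xi)=f(\|\xi\|)$. Plancherel's theorem for $\nabla F_1$ gives

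$$\int_0^\infty\omega^3f(\omega)^2d\omega\le C. \tag{10}$$

In case (a), let $P=F_1$. In case (b), let $P(z)$ be the average of $F_1$ over a cell centered at $z$, so that $\hat P(\xi)=S(\xi_1)S(\xi_2)f(\|\xi\|)$. Define

$$V(x)=\frac1{\sigma N}\sum_iP(x,y_i)u_i,\qquad E=\hat V.$$

The function $V$ is even and Schwartz, so $E$ is real and even. Also $|E|\le\|V\|_1\le C$, and $|v_j-V(x_j)|\le CN^{-3}\langle x_j\rangle^{-2}$.

By Poisson summation, $D=\tilde v-E$ is a sum of the functions $\hat V(\zeta+Nk_1)$, $k_1\ne0$, with coefficients of modulus one, plus a term of norm $\mathcal O(N^{-3})$. Moreover, $\sigma\hat V(\xi)=\int\hat P(\xi,\eta)\tilde u(-\eta)\,d\eta$. Hence

$$|\hat V(\zeta+Nk_1)|\le C\int_I|\tilde u(\eta)|\sum_{k_2}p_k(\zeta)\,d\eta,\qquad p_k(\zeta)=|\hat P((\zeta,\eta)+Nk)|.$$

Lemma 1 gives $\|\langle\eta\rangle\tilde u\|\le C$, and so $\int_I\langle\eta\rangle^{1/4}|\tilde u|\,d\eta\le C$. By Minkowski's inequality, it suffices to prove each bound for the corresponding sum of the $p_k$ at a fixed $\eta\in I$, with an extra factor $\langle\eta\rangle^{1/4}$ allowed.

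We substitute $\omega=\|(\zeta,\eta)+Nk\|$. This variable satisfies $\omega\ge N\|k\|/2$ and $\omega\,|d\omega|=|\zeta+Nk_1|\,|d\zeta|$. Put

$$\gamma_k(Z)^2=\int_{\omega\ge0,\ |\omega-N\|k\||\le2Z}\omega^3f(\omega)^2d\omega.$$

*Terms with $k_1=0$.* The substitution gives $\||\zeta|^{3/2}p_0\|\le C$, and $\||\zeta|^{3/2}p_k\|\le C\gamma_k(N)/|k_2|$ for $k_2\ne0$. The intervals defining these $\gamma_k(N)$ have bounded overlap. The Cauchy–Schwarz inequality and (10) prove the bound on $E$.

*Terms with $k_1\ne0$.* Let $\max(1,|\eta|)\le Z\le N$ and $I_Z=I\cap[-Z,Z]$. Since $|\zeta+Nk_1|\ge N|k_1|/2$,

$$\int_{I_Z}f(\omega)^2d\zeta\le\frac{C\gamma_k(Z)^2}{N^3\|k\|^2|k_1|}. \tag{11}$$

Let $\nu_k$ count the $k'\in\mathbb Z^2$ with $|\|k'\|-\|k\||\le4Z/N$. If $q$ of the intervals defining the $\gamma_k(Z)$ share a point, then $\nu_k\ge q$ for each of them. Thus $\sum_k\gamma_k(Z)^2/\nu_k\le C$ by (10).

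Comparing areas gives $\nu_k\le C\|k\|$. An integer $m\ge1$ has $\mathcal O(m^{1/20})$ representations as a sum of two squares [12], so also

$$\nu_k\le C\|k\|^{1/10}(1+\|k\|Z/N).$$

In case (a), only $\|k\|\le2N^2$ contributes. On a dyadic shell $T\le\|k\|<2T$, the sum of $1/|k_1|$ is at most $CT\log(2T)$. By (11) and the Cauchy–Schwarz inequality,

$$\Big(\sum_{k_1\ne0}\|p_k\|_{L^2(I_Z)}\Big)^2\le\frac C{N^3}\sum_{\substack{T\le2N^2\\ \text{dyadic}}}\frac{\log(2T)}{T^{9/10}}\Big(1+\frac{TZ}N\Big)\le\frac{CZ^{1/4}}{N^3}.$$

Apply this with $Z=\max(Z',|\eta|)$ for dyadic $Z'\in[1,N]$, and sum the square roots with weights $(Z')^{-1/4}$. The result is at most $CN^{-3/2}\langle\eta\rangle^{1/8}$, which proves (a).

In case (b), the two factors $S$ give $p_k\le C|\zeta|\,|f(\omega)|/(N|k_1|\langle k_2\rangle)$. With $Z=N$ and $\nu_k\le C\|k\|$, the same argument yields

$$\Big(\sum_{k_1\ne0}\|\langle\zeta\rangle^{-1}p_k\|\Big)^2\le\frac C{N^5}\sum_{k_1\ne0}\frac1{\|k\|\,|k_1|^3\langle k_2\rangle^2}\le\frac C{N^5}.$$

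This proves (b). ∎

## Appendix D: Proof of Theorem 3

### A. The Upper Bound

Let $v^0$ be the right signature vector of $\mathbb EH$, and write $\tilde v^0=E+D^0$ as in Lemma 3(b). Define the deterministic functional $\ell(D)=\int_I\zeta S^4ED\,d\zeta$, whose norm is at most $C$. Then

$$\|D^0\|\le CN^{-3/2},\qquad|\ell(D^0)|\le\|\langle\zeta\rangle^2E\|\,\|\langle\zeta\rangle^{-1}D^0\|\le CN^{-2}.$$

The matrix $\Xi=H-\mathbb EH$ has independent zero-mean entries bounded by $CN^{-2}$. An $N\times N$ matrix with independent zero-mean entries bounded by $1$ has spectral norm at most $C\sqrt N$ with probability at least $1-2e^{-cN}$ [13]. Thus $\|\Xi\|_2\le CN^{-3/2}$ with that probability. The localization error is always bounded, so the complementary event is negligible.

By the gap in Lemma 1, first-order perturbation theory gives

$$\tilde v-\tilde v^0=\mathcal L(\Xi)+\mathcal O(\|\Xi\|_2^2)\quad\text{in }L^2(I),$$

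where $\mathcal L$ is deterministic and linear, and $\|\mathcal L(X)\|\le C\|X\|_2$ for every matrix $X$. Apply Lemma 2 with $D=D^0+\tilde v-\tilde v^0$. On the event above, $\|D\|\le CN^{-3/2}$, and so

$$|\hat s(v)-s_1|\le CN^{-2}+C|\ell(\mathcal L(\Xi))|.$$

The spectral norm is at most the Frobenius norm. Hence $\ell(\mathcal L(\Xi))=\sum w_{ij}\Xi_{ij}$ for deterministic weights with $\sum|w_{ij}|^2\le C$. By independence, the second moment of this sum is at most $CN^{-4}$. The second coordinate is treated in the same way.

### B. The Lower Bound

Measure lengths in cells. Put one source at a cell corner nearest the center of the area. Put a second source at horizontal distance $\varepsilon=c_0/(N\log N)$ from it.

Each entry of $H$ is a function of $X^2+Y^2$, where $(X,Y)$ is the position of the sensor relative to the source. After reflections, $Y$ is uniform on $[b,b+1]$. Under the first source, $X$ is uniform on $[a,a+1]$, and under the second, this interval is shifted by $\pm\varepsilon$. Here $a,b\in\{0,\dots,N\}$, and each pair occurs at most four times.

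Let $p_1,p_2$ be the two densities of $X^2+Y^2$. We bound $\mathsf h^2=\int(\sqrt{p_1}-\sqrt{p_2})^2$. For the $\mathcal O(N)$ cells with $\min(a,b)<2$, we use $\mathsf h^2\le\|p_1-p_2\|_1\le2\varepsilon$.

For the other cells, write $p_k=m+\varepsilon q_k$. The function $m$ comes from the common part of the two ranges of $X$, and the probability densities $q_k$ come from the end pieces. We have $q_k\le1/b$. The union $Q$ of the supports of the $q_k$ has length at most $Cb$ and lies within $Ca\varepsilon$ of the support of $m$.

The function $m$ is the convolution of two functions comparable to $1/a$ and $1/b$ on intervals of lengths comparable to $a$ and $b$. Therefore

$$m(t)\ge\frac{c\min\{d(t),a,b\}}{ab},$$

where $d(t)$ is the distance from $t$ to the complement of the support of $m$. Splitting $Q$ according to whether $d(t)\le a\varepsilon$, we obtain

$$\mathsf h^2\le\int_Q\min\Big\{\frac\varepsilon b,\frac{\varepsilon^2}{b^2m(t)}\Big\}dt\le C\varepsilon^2\Big(1+\frac ab\log N\Big).$$

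The sum over all cells is at most $CN\varepsilon+C\varepsilon^2N^2\log^2N$, which is below $\frac14$ for small $c_0$.

Squared Hellinger distance is subadditive over independent coordinates and does not increase under mappings. The two laws of $H$ are therefore within $\frac12$ in total variation. By Le Cam's two-point argument [14], every estimator errs by at least half the distance between the sources, with probability at least $\frac14$, under one of them. In the original units, that distance is $\varepsilon/N=c_0/(M\log N)$. ∎
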